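\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{enumitem}
\usepackage[round]{natbib}

\newcommand{\X}{\mathcal X}
\newcommand{\LL}{\mathcal L}
\newcommand{\Oh}{\mathcal O}
\newcommand{\En}{\mathcal E}
\newcommand{\Net}{\mathcal N}
\newcommand{\JJ}{\mathcal J}
\newcommand{\FF}{\mathcal F}
\newcommand{\GG}{\mathbb G}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\Capa}{Cap}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmax}{arg\,max}

\newenvironment{proofoutline}{\proof[Proof Outline]}{\endproof}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
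\newtheorem{remark}{Remark}

\title{Gaussian Process Level Set Estimation in Polynomial Time:\\
The Bayes Risk Is Determined by a Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies level set estimation from noisy adaptive queries under an
arbitrary stationary Gaussian Process (GP) prior with a H\"older continuous
kernel. The Bayes risk is determined up to logarithmic factors. Accuracy $\eps$
costs $\eps^{-2}$ times the least \emph{capacity} of a set of frequencies that
carries all but $\eps^2$ of the prior variance, where the capacity is that of
the Dirichlet form whose symbol is the canonical metric of the process. This
risk is attained by an algorithm that draws random candidate pools of doubling
size and queries the candidates predicted to be closest to the threshold. It
uses no posterior variance and no acquisition optimization, and its running
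time is cubic in the budget and linear in the dimension $D$. On the torus its
expected loss is within a factor $\tilde\Oh(D^2)$ of that of any strategy,
however expensive to compute. On the cube the factor is polylogarithmic for
each fixed $D$. If the kernel is only known to belong to a list of $M$ kernels,
the guarantee degrades by a factor polylogarithmic in $M$.
\end{abstract}

\section{Introduction}

Let $f:\X\to\R$ be a sample from $GP(0,k)$, and suppose that a query at $x$
returns
\[
 y=f(x)+\eta,\qquad \eta\sim N(0,\sigma^2),
\]
with independent noise and known $\sigma>0$. A learner makes $n$ adaptively
chosen queries and then reports an estimate $\hat S_\tau$ of the set
$S_\tau=\{x: f(x)\ge\tau\}$. Its loss, and the Bayes risk of the problem, are
\[
 \LL=\sup_{x\in\hat S_\tau\triangle S_\tau}|f(x)-\tau|,
 \qquad R_n(k)=\inf\E\LL .
\]
Here $\sup\emptyset=0$, and the infimum runs over all measurable, possibly
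randomized, strategies, with no limit on computation.

\citet{sj19} gave two algorithms for this problem on $[0,1]^D$. The first has a
guarantee in terms of the information gain, but its running time can be
exponential in $D$. The second runs in time linear in $D$, but its guarantee
sees only the H\"older exponent of the canonical metric, and so gains nothing
from higher smoothness or other structure in $k$. Both need to know $k$. This
raises three questions. What is the best possible loss for a given kernel? Does
a fast algorithm have to give up part of it? Does the kernel have to be known?
We answer the first two for all stationary kernels, and the third for kernels
taken from a finite list.

\subsection{Related Work}

\citet{bryan05} introduced the straddle heuristic. \citet{gotovos13} and
\citet{bogunovic16} proved guarantees of the form
$\tilde\Oh(\sqrt{\gamma_n/n})$, where $\gamma_n$ is the maximum information
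gain, and \citet{inatsu24} obtained such guarantees for a randomized straddle
rule. Sharp bounds on $\gamma_n$ are now available \citep{janz26}. These
guarantees are of the same order as those for estimating $f$ everywhere, and
the algorithms maximize a non-concave function at every step. \citet{bect19}
proved consistency of stepwise uncertainty reduction.

Among frequentist results, the closest is that of \citet{mason22}. They bound
the sample complexity on a finite domain by the value of an experimental design
problem, with a nearly matching lower bound for linear models. Their running
time is polynomial in the size of the domain. Minimax rates are known for
active classification under H\"older assumptions
\citep{castro08,minsker12,locatelli17}, for noiseless level set approximation
\citep{bachoc21}, and for near-optimal regions of functions in a Mat\'ern RKHS
\citep{zheng26}. Each of these concerns a particular smoothness class.

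Our sampling rule is a form of margin sampling \citep{lewis94,balcan07}. The
design it produces has density roughly inversely proportional to $|f-\tau|$,
which recalls the inverse gap weighting of \citet{abe99}. Random designs that
do not depend on the kernel were studied by \citet{avron19} for signal
reconstruction and by \citet{salgia24} for optimization. The potential theory
we use is classical \citep{beurling59,berg75}; we know of no earlier
application of it to this problem. Other borrowed techniques are credited where
they appear.

\subsection{Contributions}

\begin{itemize}[leftmargin=*]
\item We define a deterministic number $\eps_n(k)$ through a capacity of the
spectrum of $k$, and show that it equals $R_n(k)$ up to logarithmic factors
(Theorems~\ref{thm:upper} and~\ref{thm:lower}). The spectral measure may be
anisotropic, singular or irregular.

\item We show that a polynomial time algorithm attains this risk. On the torus,
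its ratio to the Bayes risk is polynomial in $D$ and $\log n$
(Corollary~\ref{cor}).

\item The same algorithm adapts to an unknown kernel from a list of $M$
kernels, which need not be nested. The statistical price is polylogarithmic
in $M$.

\item We evaluate the capacity for Mat\'ern-type kernels
(Theorem~\ref{thm:rates}). For anisotropic kernels, the benefit of adaptive
sampling is set by the smoothest direction. For product kernels in $D\ge2$,
adaptive sampling does not improve the exponent at all.
\end{itemize}

\section{Preliminaries}

We treat two domains together. On the \emph{torus}, $\X=\GG=\R^D/\Z^D$ and
frequencies $\omega$ range over $\Z^D$ with counting measure. On the
\emph{cube}, $\X=[0,1]^D\subset\GG=\R^D$ and frequencies range over $\R^D$ with
Lebesgue measure. We write $|\cdot|$ for the measure of a set,
$\hat G(\omega)=\int_\GG G(z)e^{-2\pi i\omega\cdot z}dz$ for the Fourier
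transform, and $\check g$ for the inverse transform.

A stationary kernel of unit variance has the form $k=\check\Lambda$, where the
\emph{spectral measure} $\Lambda$ is a symmetric probability measure. Its
canonical metric is $d_k(z)=\sqrt{2-2k(z)}$. Frequencies closer than $1$ are
hard to distinguish on the cube, so there we let $\bar\Lambda$ be the
convolution of $\Lambda$ with the uniform law on $[-\frac12,\frac12]^D$. On the
torus we let $\bar\Lambda=\Lambda$. In both cases $\bar\Lambda$ has a density
bounded by~$1$.

\begin{definition}
A \emph{filter} is a real even function $G\in L^2(\GG)$. For $\eps>0$, the
\emph{energy} of $G$ and the \emph{capacity} of a set $\Omega$ of frequencies
are
\[
 \En_\eps(G)=\int_\GG G(z)^2\big(\eps+d_k(z)\big)\,dz,\qquad
 \Capa_\eps(\Omega)=\inf\{\En_\eps(G):\hat G\ge1\text{ a.e.\ on }\Omega\}.
\]
\end{definition}

\begin{definition}
For real $n>0$, call $\eps>0$ \emph{$n$-feasible} if there is a set $\Omega$
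with
\[
 \bar\Lambda(\Omega^c)\le\eps^2\qquad\text{and}\qquad
 \Capa_\eps(\Omega)\le n\eps^2 .
\]
The \emph{critical accuracy} $\eps_n(k)$ is the infimum of the $n$-feasible
numbers.
\end{definition}

For $t\ge1$ we have $\Capa_{t\eps}\le t\Capa_\eps$. Hence for every
$\eps>\eps_n(k)$ the two conditions can be met with strict inequalities. Also
$\Capa_\eps(\Omega)\ge\eps|\Omega|\ge\eps\bar\Lambda(\Omega)$ by Plancherel's
theorem, and $\eps=1$ is feasible with $\Omega=\emptyset$. These facts give
\begin{equation}\label{eq:basic}
 \frac1{n+1}\le\eps_n(k)\le1,\qquad \eps_n(k)\le t\,\eps_{tn}(k)\quad(t\ge1).
\end{equation}

\section{Main Results}

Section~\ref{sec:ass} lists the assumptions, Section~\ref{sec:outline} explains
why a capacity appears, and Section~\ref{sec:alg} contains the algorithm and
the theorems. Throughout, $n\ge3$. Unless stated otherwise, $c$ and $C$ are
positive constants that depend only on $\tau$ and $\sigma$.

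\subsection{Assumptions}\label{sec:ass}

Every kernel we consider satisfies the following conditions, for some $B\ge1$
and $0<\alpha\le1$.
\begin{enumerate}[font=\bfseries,label=C\arabic*]
\item $k$ is stationary on $\GG$ and $k(0)=1$.
\item $d_k(z)\le B\|z\|_\infty^\alpha$ for all $z$.
\end{enumerate}
Condition \textbf{C2} is the regularity condition of \citet{sj19}. Condition
\textbf{C1} is additional, and Remark~\ref{rem:stat} shows that it cannot be
dropped. The lower bound involves the number
\[
 \upsilon_k=\Big(\int\min\{1,\|\omega\|_\infty^2\}\,\Lambda(d\omega)\Big)^{1/2},
\]
which is positive unless $f$ is constant. On the torus, $\upsilon_k^2$ is the
share of the variance that lies outside the constant mode.

\subsection{General Outline}\label{sec:outline}

The following heuristic guides the proofs.
\begin{itemize}[leftmargin=*]
\item Place queries with intensity $n/(\eps+|f-\tau|)$. Since $f(x)$ has a
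bounded density, the expected number of queries is $\Oh(n\log(1/\eps))$.
\item If $f(x)\approx\tau$, then $|f(x+z)-\tau|$ is at most about $d_k(z)$. So
the intensity at $x+z$ is at least about $n/(\eps+d_k(z))$.
\item Estimate $f(x)$ by averaging the observations against a filter $G$. The
variance is about $\En_\eps(G)/n$, and the squared bias is
$\int(1-\hat G)^2d\Lambda$. Both can be made of order $\eps^2$ when $\eps$ is
feasible.
\item When $\eps$ is not feasible, duality produces an independent component of
$f$, of size $\eps$, that no design can learn along the level set.
\end{itemize}
Thus a single rule for distributing queries is nearly optimal for all
stationary kernels, and this rule is easy to sample from.

\subsection{Algorithm and Analysis}\label{sec:alg}

Algorithm~\ref{alg} receives kernels $k_1,\dots,k_M$ and numbers
$e_j\in[\eps_n(k_j),1]$. The $e_j$ do not depend on the data. They serve only
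as penalties and are not needed when $M=1$. After round $h$, we write $p_{j,h}$
for the marginal likelihood under $k_j$: it is the
$N(0,\mathbf K_j+\sigma^2I)$ density at the observations made so far, where
$\mathbf K_j$ is the Gram matrix of the queried points.

Candidates are drawn from a fixed density $\pi$. On the torus, $\pi$ is
uniform. On the cube,
\[
 \pi(x)\propto\prod_{i=1}^D\frac1{\zeta+\min\{x_i,1-x_i\}},
 \qquad\text{where }\zeta=1/\lceil(Bn)^{1/\alpha}\rceil .
\]

\begin{algorithm}[ht]
\caption{Multiscale margin sampling}\label{alg}
\KwIn{$n$, $\tau$, $\sigma$, $(k_j,e_j)_{j\le M}$}
$H\leftarrow\lceil\log_2n\rceil$, \ $m\leftarrow\lfloor n/(H+1)\rfloor$, \
$\lambda\leftarrow\log_2(Mn^3)$, \ $\mu_{-1}\leftarrow0$\;
\For{$h=0,1,\dots,H$}{
 draw a pool $P_h$ of $2^hm$ independent points from $\pi$\;
 query the $m$ points of $P_h$ with the smallest values of $|\mu_{h-1}-\tau|$\;
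 $j_h\leftarrow\argmax_j\,(\log p_{j,h}-\lambda\log e_j)$\;
 $\mu_h\leftarrow$ posterior mean under $k_{j_h}$ given all observations so far\;
}
\KwOut{$\hat S_\tau=\{x:\mu_H(x)\ge\tau\}$}
\end{algorithm}

Both of our bounds rest on the fact that the energy, written in terms of
$\hat G$, is a Dirichlet form. This is an instance of the theory of
\citet{beurling59}, and it has a short direct proof.

\begin{lemma}\label{lem:dir}
Let $\eps>0$.
\begin{enumerate}[label=(\alph*)]
\item There is a finite positive measure $J$ such that for every filter $G$,
\[
 \En_\eps(G)=\eps\int\hat G^2\,d\omega+\frac12\iint
 \big(\hat G(\omega+\xi)-\hat G(\omega)\big)^2d\omega\,J(d\xi).
\]
In particular, truncating $\hat G$ to $[0,1]$ does not increase the energy.
\item For $t\ge0$, the function $e^{-td_k}$ is the Fourier transform of a
probability measure.
\item On $[-1,1]$ we have $(\eps+\sqrt{2-2s})^{-1}=\sum_{i\ge0}b_is^i$, with
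$b_i\ge0$ and $\sum_ib_i=1/\eps$.
\end{enumerate}
\end{lemma}

\begin{proof}
The binomial series gives $\sqrt{1-s}=1-\sum_{i\ge1}c_is^i$ on $[-1,1]$, with
$c_i\ge0$ and $\sum_ic_i=1$. Put $J=\sqrt2\sum_ic_i\Lambda^{*i}$. Then
\[
 d_k(z)=\sqrt2-\check J(z)=\int(1-\cos2\pi\xi\cdot z)\,J(d\xi),
\]
and (a) follows from Plancherel's theorem. For (b), expand
$e^{-t\sqrt2}e^{t\check J}$ in powers of $\check J$. For (c), expand
$(\eps+\sqrt2-\sqrt2\sum_ic_is^i)^{-1}$ as a geometric series.
\end{proof}

To state the upper bound, define
\[
 \ell=\frac D\alpha\log(Bn)+\log n\,\log(Mn),\qquad
 \kappa=\begin{cases}1&\text{on the torus,}\\
 \big(C\alpha^{-1}\log^2(BDn)\big)^{D+1}&\text{on the cube.}\end{cases}
\]

\begin{theorem}\label{thm:upper}
Suppose $f\sim GP(0,k_*)$ for an unknown index $*\in\{1,\dots,M\}$. Then
Algorithm~\ref{alg} makes at most $n$ queries and satisfies
\[
 \E\LL\le C\,\kappa\,\ell^2\log^5n\cdot e_* .
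\]
If $M=1$, this holds with $e_*=\eps_n(k_*)$.
\end{theorem}

\begin{proofoutline}
We show by induction that round $h$ queries every candidate whose value is
within about $2^{-h}$ of $\tau$, until $2^{-h}$ reaches the final accuracy. For
each pair of kernels we construct a statistic, used only in the analysis, that
estimates $f(x)$ well under both. A change of measure shows that it is close
both to $f(x)$ and to a typical draw from the selected posterior. These two are
therefore close to each other, which continues the induction. The proof is in
Appendices~\ref{app:filters} and~\ref{app:upper}.
\end{proofoutline}

\begin{theorem}\label{thm:lower}
On the torus, every kernel satisfies
\[
 R_n(k)\ge c\,\upsilon_k\,\frac{\eps_n(k)}{\log n}.
\]
On the cube, the same holds with $c^D$ in place of $c$.
\end{theorem}

\begin{proofoutline}
We minimize squared bias plus variance over all filters. By
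Lemma~\ref{lem:dir}, the minimizer satisfies $0\le\hat G\le1$. Hence
$(1-\hat G)\bar\Lambda$ is a positive measure dominated by $\bar\Lambda$, and
it defines an independent stationary component of $f$. We reveal the rest of
$f$ to the learner. The optimality condition for $G$, together with a second
moment computation, shows that the hidden component is spread over too many
directions along the level set to be learned. The proof is in
Appendix~\ref{app:lower}.
\end{proofoutline}

\begin{corollary}\label{cor}
For each fixed non-constant kernel, on either domain,
$R_n(k)=\tilde\Theta(\eps_n(k))$ as $n\to\infty$. On the torus, if $M=1$ or
$e_*\le2\eps_n(k_*)$, then for all $n\ge3$ and all $D$, Algorithm~\ref{alg}
satisfies
\[
 \E\LL\le C\,\upsilon_{k_*}^{-1}\,\ell^2\log^6n\cdot R_n(k_*).
\]
\end{corollary}

\noindent\textbf{Computational cost.}
The pools contain $\Oh(n^2)$ points in total, and each value of a posterior
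mean takes $\Oh(n)$ kernel evaluations. The Cholesky factors of the $M$ Gram
matrices can be extended from one round to the next. The algorithm thus uses
$\Oh(n^3+Mn^2)$ kernel evaluations and $\Oh(Mn^3+Dn^2)$ other real arithmetic
operations. For a known kernel that can be evaluated in time $\Oh(D)$, the
total is $\Oh(Dn^3)$, and a membership test for $\hat S_\tau$ takes time
$\Oh(Dn)$.

\medskip
\noindent\textbf{Comparison with earlier algorithms.}
The fast algorithm of \citet{sj19} has a stated cost of $\Oh(n^4+Dn)$. Its loss
is $\tilde\Oh(n^{-\alpha/(\tilde D+2\alpha)})$, where $\alpha\le1$ and
$\tilde D\le D$ is a random dimension, and those authors point out that their
information-type bound does not extend to it. Corollary~\ref{cor} shows that
speed does not require this sacrifice for stationary priors. Up to the stated
factors, Algorithm~\ref{alg} inherits every bound on the expected loss that
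holds for any algorithm.

\begin{remark}\label{rem:stat}
Without stationarity, no such result holds for algorithms that access the
kernel by evaluating it. On the torus, pick $v\in\{0,\frac12\}^D$ uniformly at
random, and let
\[
 f(x)=\xi_0\cos\theta(x)+\xi_1\sin\theta(x),\qquad
 \theta(x)=\tfrac\pi2(1-4\|x-v\|_\infty)_+,
\]
with $\xi_0,\xi_1$ independent standard normals. For each $v$, this prior has
unit variance, a Lipschitz canonical metric, and Bayes risk $\Oh(n^{-1/2})$.
The sets $\{\theta>0\}$ are disjoint for different $v$. So with probability
$1-o(1)$, an algorithm making $o(2^D)$ evaluations of $k$ and $f$ never visits
the correct one. It then has no information on $f(v)=\xi_1$, and its expected
loss is bounded away from zero.
\end{remark}

\subsubsection{Explicit rates for Mat\'ern-type kernels}

For symmetric $\Omega$ and $\eps\le1$ we have
$\eps|\Omega|\le\Capa_\eps(\Omega)\le3|\Omega|$. The upper end corresponds to
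non-adaptive sampling. The next theorem shows that both ends occur, as do all
powers of $\eps$ between them.

\begin{theorem}\label{thm:rates}
Fix $D$, and suppose that $\Lambda$ has density $\Lambda'$. On either domain,
the following rates hold and are attained by Algorithm~\ref{alg}.
\begin{enumerate}[label=(\alph*)]
\item If $\Lambda'(\omega)\asymp(1+\sum_i|\omega_i|^{\nu_i})^{-2-Q}$, where
$\nu_i>0$ and $Q=\sum_i1/\nu_i$, then
\[
 R_n(k)=\tilde\Theta\big(n^{-1/(2+Q-\vartheta)}\big),\qquad
 \vartheta=\min\{1,\,1/\max\nolimits_i\nu_i\}.
\]
\item If $\Lambda'(\omega)\asymp\prod_i(1+|\omega_i|)^{-2\nu-1}$, where $\nu>0$
and $D\ge2$, then $R_n(k)=\tilde\Theta(n^{-\nu/(2\nu+1)})$. A non-adaptive
design also attains this rate.
\end{enumerate}
\end{theorem}

\begin{proofoutline}
Dirichlet kernels of boxes serve both as filters and as dual certificates. The
computation is in Appendix~\ref{app:rates}.
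\end{proofoutline}

The isotropic Mat\'ern kernel is the case $\nu_i\equiv\nu$ of (a). Its exponent
is $\nu/(2\nu+D-\min\{\nu,1\})$, as the H\"older results of \citet{castro08}
and \citet{locatelli17} would suggest, whereas $\sqrt{\gamma_n/n}$ gives
$\nu/(2\nu+D)$. Part (b) covers products of one-dimensional Mat\'ern kernels.

\section{Conclusion and Future Work}

For stationary GP priors, the Bayes risk of level set estimation is determined
by a capacity of the spectrum, and margin sampling from pools of doubling size
attains it in polynomial time.

Several limitations remain. Corollary~\ref{cor} compares losses at equal
budgets, and we have not optimized the powers of $D$ and $\log n$. On the cube
the running time is polynomial, but the boundary costs a factor exponential in
$D$ in the guarantee. The constants depend on $\tau$ and $\sigma$, so very high
thresholds and vanishing noise are not covered. Finally, it is open whether one
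algorithm can attain $\eps_n(k)$ for all stationary kernels without being given
a list.

\appendix
\section{Proofs}

\subsection{Construction of the filters}\label{app:filters}

Divide $\X$ into $\zeta^{-D}$ cubic cells of side $\zeta$, and let $\Net$ be
the set of their centers. Then $\log|\Net|\le C\ell$, and each cell has
$d_k$-diameter at most $B\zeta^\alpha\le1/n$.

To each $x\in\Net$ we attach a set $U_x$ and a number $\pi_x$. On the torus,
$U_x=\GG$ and $\pi_x=1$. On the cube, put
$\delta_i=\min\{x_i,1-x_i\}\ge\zeta/2$ and
\[
 U_x=\prod_i[-\delta_i/2,\delta_i/2],\qquad \pi_x=\prod_i(4Z\delta_i)^{-1},
\]
where $Z=2\log(1+1/(2\zeta))$ is the normalizing constant of each factor of
$\pi$. In both cases $x+U_x+U_x\subset\X$, and $\pi\ge\pi_x$ on this set. In
particular $\pi_x|U_x+U_x|\le1$.

Let $\kappa_0=1$ on the torus. On the cube let $\kappa_0=2(32ZN_0)^D$, where
$N_0=\lceil\log(2Dn)\rceil$. In both cases
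$\kappa_0\log(\kappa_0n)\le\kappa\log n$.

\begin{lemma}\label{lem:local}
Let $1/n\le\eps\le1$, $\eps>\eps_n(k)$ and $x\in\Net$. There is a filter $G$
that vanishes outside $U_x$ and satisfies
\[
 0\le\hat G\le1,\qquad \int(1-\hat G)^2d\Lambda\le3\eps^2,\qquad
 \En_\eps(G)\le\kappa_0\pi_xn\eps^2 .
\]
\end{lemma}

\begin{proof}
By feasibility and Lemma~\ref{lem:dir}(a), there are a set $\Omega$ with
$\bar\Lambda(\Omega^c)\le\eps^2$ and an even function $g$ such that
$0\le g\le1$, $g=1$ a.e.\ on $\Omega$, and $\En_\eps(\check g)\le n\eps^2$. On
the torus, take $G=\check g$.

On the cube we first enlarge $\Omega$ and then localize. Let
\[
 \Omega'=\big\{\omega:\ |\Omega\cap(\omega+[-\tfrac12,\tfrac12]^D)|\ge\tfrac12\big\}.
\]
Markov's inequality gives $\Lambda(\Omega'^c)\le2\eps^2$. Put
$V=\prod_i[-2N_0/\delta_i,2N_0/\delta_i]$ and
\[
 g_1(\omega)=\min\big\{1,\ \sqrt2\,\|g(\omega+\cdot)\|_{L^2(2V)}\big\}.
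\]
Since $V\supset[-\frac12,\frac12]^D$, we have $g_1=1$ on $\Omega'+V$. Clearly
$\|g_1\|_2^2\le2|2V|\,\|g\|_2^2$, and the triangle inequality in $L^2(2V)$
gives
\[
 |g_1(\omega+\xi)-g_1(\omega)|^2\le
 2\int_{2V}|g(\omega+\xi+t)-g(\omega+t)|^2dt .
\]
By Lemma~\ref{lem:dir}(a),
$\En_\eps(\check g_1)\le2|2V|\,n\eps^2=\kappa_0\pi_xn\eps^2$.

Write $\sinc t=\sin(\pi t)/(\pi t)$, and let $p$ be the probability density
proportional to $\prod_i\sinc^{2N_0}(\delta_i\omega_i/(2N_0))$. Then $\check p$
vanishes outside $U_x$ and $|\check p|\le1$. Since
$\int_{|t|>1}\sinc^{2N_0}\le2\pi^{-2N_0}$ and
$\int\sinc^{2N_0}\ge(2/\pi)^{2N_0}$, the mass of $p$ outside $V$ is at most
$2D\,4^{-N_0}\le\eps$.

Take $G=\check g_1\check p$, so that $\hat G=g_1*p$. Then
$\En_\eps(G)\le\En_\eps(\check g_1)$ and $0\le\hat G\le1$. Moreover
$\hat G\ge1-\eps$ on $\Omega'$, which gives the bound $3\eps^2$.
\end{proof}

The next lemma merges the filters of two kernels. Combining filters by
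convolution is an idea from \citet{gl08} and \citet{jn10}. What we need in
addition is a weighted energy bound when the two metrics are unrelated.

\begin{lemma}\label{lem:pair}
Suppose the hypotheses of Lemma~\ref{lem:local} hold for both $k_i$ and $k_j$,
with canonical metrics $d_i$ and $d_j$. For $z\in U_x+U_x$ let
\[
 d_{ij}(z)=\min\{d_i(z')+d_j(z''):\ z',z''\in U_x,\ z'+z''=z\}.
\]
There is a filter $G_{ij}=G_{ji}$, vanishing outside $U_x+U_x$, such that
$\int(1-\hat G_{ij})^2d\Lambda\le3\eps^2$ for both spectral measures, and
\[
 \int G_{ij}^2\,(\eps+d_{ij})\le C\kappa\,\pi_x\,n\eps^2\log^2n .
\]
\end{lemma}

\begin{proof}
Take $G_i,G_j$ from Lemma~\ref{lem:local}. Put $F=G_i*G_j$ and
$G_{ij}=G_i+G_j-F$. Then $1-\hat G_{ij}=(1-\hat G_i)(1-\hat G_j)$, which gives
the first claim.

Let $E=\kappa_0\pi_xn\eps^2$. On $U_x$ we have $d_{ij}\le\min\{d_i,d_j\}$, so
$G_i$ and $G_j$ each contribute at most $CE$ to the integral. Also
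$\|F\|_2^2\le\|G_i\|_2^2\le E/\eps$. It remains to bound $\int F^2d_{ij}$.

Fix $v\in[\eps,4]$. Put $t=\log(\kappa_0n)/v$, $\chi_i=e^{-td_i}$ and
$\chi_j=e^{-td_j}$, and decompose
\[
 F=\big((1-\chi_i)G_i\big)*G_j+(\chi_iG_i)*\big((1-\chi_j)G_j\big)
   +(\chi_iG_i)*(\chi_jG_j).
\]
By Lemma~\ref{lem:dir}(b), the transform of $\chi_iG_i$ takes values in
$[0,1]$, as does that of $G_j$. Since $(1-e^{-u})^2\le u$, the first two terms
each have squared $L^2$ norm at most $tE$.

By the Cauchy--Schwarz inequality, the third term is at most
$e^{-td_{ij}(z)}E/\eps$ in absolute value at $z$. Its squared norm on
$\{d_{ij}>v\}$ is therefore at most
\[
 e^{-2tv}\,|U_x+U_x|\,E^2/\eps^2\le e^{-2tv}\kappa_0nE\le E .
\]
Thus $\int_{\{d_{ij}>v\}}F^2\le CE\log(\kappa_0n)/v$. As $d_{ij}\le4$,
\[
 \int F^2d_{ij}\le\eps\|F\|_2^2+\int_\eps^4\Big(\int_{\{d_{ij}>v\}}F^2\Big)dv
 \le CE\log(\kappa_0n)\log n.\qedhere
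\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Draw all pools in advance. Attach to every pool point $z$ an observation
$y_z=f(z)+\eta_z$, which is revealed only if $z$ is queried. Let $\FF_h$ be
generated by all the pools and by the observations revealed in rounds
$0,\dots,h$. Let $\PP_j$ be the joint law when $f\sim GP(0,k_j)$.

Each query is a function of the pools and of earlier observations. Hence, under
$\PP_j$, the law of $f$ given $\FF_h$ is the usual Gaussian posterior
$\Pi_{j,h}$, and $d\PP_j/d\PP_*=p_{j,h}/p_{*,h}$ on $\FF_h$.

Set
\[
 \Delta=|f-\tau|,\qquad \eps=3e_*,\qquad \JJ=\{j:e_j\le2e_*\}.
\]
Then $\eps\ge1/n$, and $\eps>\eps_n(k_j)$ for all $j\in\JJ$. Let $K$ be a large
absolute constant, fixed in Step~3. Let $\beta=C\sqrt\ell$, and let $L$ be an
odd integer of order $\ell$, both large enough in terms of $K$.

\paragraph{Step 1: path regularity.}
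We use two standard facts about a continuous centered Gaussian process $X$
\citep[Theorems 1.3.3 and 2.1.1]{adler07}. First,
$\E\sup X\le C\int_0^\infty\sqrt{\log N(u)}\,du$, where $N(u)$ is the covering
number in the canonical metric. Second,
$\PP(\sup X>\E\sup X+u)\le\exp(-u^2/(2\sup\operatorname{Var}X))$.

A cell can be covered by $(2u^{-1/\alpha})^D$ canonical balls of radius $u/n$,
for $0<u\le1$. So the expected oscillation of $f$ on a cell is at most
$C\sqrt{D/\alpha}/n$. Apply the tail bound to each cell, to each point of
$\Net$, and to each pair of points of $\Net$. With $\PP_i$-probability at least
$1-\frac12e^{-K\ell}$, we obtain
\begin{equation}\label{eq:reg}
 |f(x)|\le\beta,\qquad |f(x)-f(x')|\le\beta\big(d_i(x-x')+1/n\big)
 \qquad\text{for all }x,x'\in\X .
\end{equation}
The same argument gives $\E\|f\|_\infty^2\le C\ell$, and hence
$\E\LL^2\le C\ell$.

This proves the theorem when $\eps>1$. It also does so when $m<L$, because then
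$e_*\ge1/(n+1)\ge c/(\ell\log n)$. From now on we assume $\eps\le1$ and
$m'=\lfloor m/L\rfloor\ge1$. Then $n/m'\le C\ell\log n$.

\paragraph{Step 2: statistics that are accurate under two priors.}
Fix $\Gamma\ge1$. For a sufficiently large constant $C_1$, put
\[
 u_h=2^{-h}/\Gamma,\qquad r=\Gamma r_1,\qquad
 r_1=C_1\kappa\ell^2\log^3n\cdot\eps,\qquad \mathcal S=\{r,2r,4r,\dots\}.
\]
In particular $r\ge200\beta\eps\ge200\beta/n$ and $r\ge u_H$.

Fix $i,j\in\JJ$, $x\in\Net$ and $s\in\mathcal S$. For $z\in x+U_x+U_x$, let
$h(z)$ be the largest $h\in\{1,\dots,H\}$ such that
\begin{equation}\label{eq:level}
 s+3\beta d_{ij}(z-x)\le u_h ,
\end{equation}
and let $h(z)=0$ if there is none. Since $s\ge u_H$ and $s\ge3\beta\eps$,
\begin{equation}\label{eq:weight}
 2^{-h(z)}\le2\Gamma\big(s+3\beta d_{ij}(z-x)\big)
 \le\frac{2\Gamma s}\eps\big(\eps+d_{ij}(z-x)\big).
\end{equation}
Call a point $z\in P_h$ \emph{relevant} if $z\in x+U_x+U_x$ and $h(z)=h$. This
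depends only on the pools. Take $L$ disjoint blocks $P_h^1,\dots,P_h^L$ of
$2^hm'$ consecutive points from each pool. Let $T_{ij}(x,s)$ be the median over
$l=1,\dots,L$ of
\[
 T^l=\sum_{h=0}^H\frac1{2^hm'}\sum_{z\in P_h^l\text{ relevant}}
 \frac{G_{ij}(z-x)}{\pi(z)}\,y_z .
\]
Note that $T_{ij}=T_{ji}$.

Given $f$, the $T^l$ are independent and have mean
$\int G_{ij}(z-x)f(z)\,dz$. If $\|f\|_\infty\le\beta$, then by
\eqref{eq:weight} and Lemma~\ref{lem:pair} their variance is at most
\[
 \frac{\beta^2+\sigma^2}{m'\pi_x}\int G_{ij}(z-x)^2\,2^{-h(z)}dz
 \le C\,\Gamma\kappa\ell^2\log^3n\cdot\eps s\le(s/400)^2 .
\]
By the inequalities of Chebyshev and Hoeffding, the median is within $s/200$ of
the mean except with probability $e^{-L/8}$. Under $\PP_i$, the mean differs
from $f(x)$ by a centered Gaussian of variance at most $3\eps^2$. This
difference is at most $\beta\eps\le s/200$ except with probability
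$2e^{-\beta^2/6}$.

For $s\ge1$ the statistic does not depend on $s$, so at most $H+1$ values of
$s$ need to be considered. A union bound shows that, with $\PP_i$-probability
at least $1-e^{-K\ell}$, both \eqref{eq:reg} and
\begin{equation}\label{eq:acc}
 |T_{ij}(x,s)-f(x)|\le s/100
\end{equation}
hold for all $j\in\JJ$, $x\in\Net$ and $s\in\mathcal S$.

Call a continuous function $\varphi$ \emph{$(i,h)$-typical} if, when
substituted for $f$, it satisfies \eqref{eq:reg}, and it satisfies
\eqref{eq:acc} for every $(j,x,s)$ whose relevant points were all queried in
rounds $0,\dots,h$. The statistics are always computed from the actual
observations. Whether $\varphi$ is typical is thus determined by $\varphi$ and
$\FF_h$.

\paragraph{Step 3: change of measure.}
If $j_h=j\notin\JJ$, then $p_{j,h}/p_{*,h}\ge2^\lambda=Mn^3$. By Markov's
inequality and a union bound, $j_h\in\JJ$ for all $h$ except with
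$\PP_*$-probability $n^{-2}$.

For $j\in\JJ$, let $A_{j,h}\in\FF_h$ be the event that $\Pi_{j,h}$ gives mass
at most $\frac12$ to the $(j,h)$-typical functions. Step~2 gives
$\PP_j(A_{j,h})\le2e^{-K\ell}$. On $\{j_h=j\}$ we have
$p_{*,h}/p_{j,h}\le(e_*/e_j)^\lambda\le(n+1)^\lambda$. Hence
\[
 \PP_*(A_{j,h}\cap\{j_h=j\})\le2(n+1)^\lambda e^{-K\ell}.
\]
The measure $\Pi_{j,h}$ is symmetric about its mean. So outside $A_{j,h}$, the
set of typical functions meets its reflection about the mean, and the mean is
the midpoint of two typical functions.

Next, the expected number of points of $P_h$ with $\Delta\le6u_h$ is at most
$2^hm\cdot12u_h/\sqrt{2\pi}\le5m/\Gamma$. Finally,
$M(H+1)(n+1)^\lambda\le e^{C\ell}$ for an absolute constant $C$. We can
therefore fix $K$ so that, with $\PP_*$-probability at least
$1-5H/\Gamma-2n^{-2}$, the following hold for every $h$:
\begin{enumerate}[label=(\roman*)]
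\item $f$ is $(*,h)$-typical;
\item $j_h\in\JJ$, and $\mu_h$ is the midpoint of two $(j_h,h)$-typical
functions;
\item at most $m$ points of $P_h$ have $\Delta\le6u_h$.
\end{enumerate}
The next step is deterministic on this event.

\paragraph{Step 4: induction over rounds.}
Let $b_h=\max\{u_h,r\}$, and consider the statements
\begin{itemize}
\item[$(\mathrm a_h)$] for each $1\le h'\le h$ with $u_{h'}\ge r$, all points
of $P_{h'}$ with $\Delta\le u_{h'}$ were queried;
\item[$(\mathrm b_h)$] $|\mu_h-f|\le\Delta/8+b_h$ on $\X$.
\end{itemize}
Statement $(\mathrm a_0)$ is vacuous. Recall also that all of $P_0$ is queried.

\emph{$(\mathrm a_h)$ implies $(\mathrm b_h)$.} Let $j=j_h$. By (ii), it is
enough to prove the bound for a $(j,h)$-typical function $\varphi$ in place of
$\mu_h$. Let $b$ be the least number with $b\ge b_h$ and
$|\varphi-f|\le\Delta/8+b$ on $\X$. With $\Delta'=|\varphi-\tau|$, we have
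\[
 \Delta'\le\tfrac98\Delta+b,\qquad \Delta\le\tfrac87(\Delta'+b).
\]
Take $x\in\Net$ and $z=x+z'+z''$, where $z',z''\in U_x$ attain $d_{*j}(z-x)$.
Use \eqref{eq:reg} for $f$ between $x$ and $x+z'$, and for $\varphi$ between
$x+z'$ and $z$. This gives
\[
 \Delta(z)\le\tfrac97\Delta(x)+\tfrac97\beta d_{*j}(z-x)
 +\tfrac{17}7\beta/n+\tfrac{16}7b
 \le3(\Delta(x)+b)+3\beta d_{*j}(z-x).
\]

Choose $s\in\mathcal S$ with $3(\Delta(x)+b)\le s<6(\Delta(x)+b)$. Let
$z\in P_{h'}$, with $h'\ge1$, be relevant for $T_{*j}(x,s)$. By
\eqref{eq:level}, $\Delta(z)\le u_{h'}$. Also $u_{h'}\ge s\ge b_h$, so
$h'\le h$ and $u_{h'}\ge r$. By $(\mathrm a_h)$, the point $z$ was queried.
Hence \eqref{eq:acc} applies to both $f$ and $\varphi$, and
\[
 |\varphi(x)-f(x)|\le s/50\le0.12\,(\Delta(x)+b).
\]
On each cell, $f$ and $\varphi$ vary by at most $2\beta/n\le b/100$. It follows
that $|\varphi-f|\le\Delta/8+b/2$ on all of $\X$. The minimality of $b$ forces
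$b=b_h$.

\emph{$(\mathrm a_h)$ and $(\mathrm b_h)$ imply $(\mathrm a_{h+1})$.} We may
assume $u=u_{h+1}\ge r$, so that $b_h=2u$. By $(\mathrm b_h)$,
\[
 \Delta(z)\le u\ \Rightarrow\ |\mu_h(z)-\tau|\le\tfrac{25}8u,\qquad
 \Delta(z)>6u\ \Rightarrow\ |\mu_h(z)-\tau|>\tfrac{26}8u .
\]
By (iii), every point of $P_{h+1}$ with $\Delta\le u$ is therefore among the
$m$ points that are queried.

\paragraph{Step 5: conclusion.}
At a misclassified point, $\Delta\le|\mu_H-f|$. By $(\mathrm b_H)$ this gives
$\Delta\le\frac87r$. So for every $\Gamma\ge1$,
\[
 \PP_*\big(\LL>\tfrac87\Gamma r_1\big)\le5H/\Gamma+2n^{-2}.
\]
Integrate this over $1\le\Gamma\le n^2$. On the event
$\{\LL>\frac87n^2r_1\}$, use the Cauchy--Schwarz inequality and
$\E\LL^2\le C\ell$. We obtain
\[
 \E\LL\le Cr_1\log^2n+C\sqrt{\ell\log n}/n\le C\kappa\ell^2\log^5n\cdot e_* ,
\]
which proves the theorem.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

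Write $\psi=\eps+d_k$. Let $A=1$ on the torus and $A=(3e^{2\pi})^D$ on the
cube.

\begin{lemma}\label{lem:hidden}
If $\eps<\eps_N(k)$, there is a stationary kernel $\rho$ with $\rho(0)=1$ such
that $k-\eps^2\rho/4$ is positive semidefinite and
\[
 \iint_{\X^2}\frac{\rho(x-y)^2}{\psi(x-y)}\,dx\,dy\le\frac{4A}{N\eps^2}.
\]
\end{lemma}

\begin{proof}
The functional
\[
 \mathcal Q(G)=\int(1-\hat G)^2d\bar\Lambda+\En_\eps(G)/N
\]
is continuous, strictly convex and coercive on the Hilbert space of filters.
Let $G$ be its unique minimizer and let $F=\mathcal Q(G)$. Truncating $\hat G$
to $[0,1]$ increases neither term, so $0\le\hat G\le1$.

We have $F>\eps^2/4$. Otherwise $\Omega=\{\hat G\ge\frac12\}$ would satisfy
$\bar\Lambda(\Omega^c)\le\eps^2$ and
$\Capa_\eps(\Omega)\le\En_\eps(2G)\le N\eps^2$, and $\eps$ would be
$N$-feasible.

Let $q=(1-\hat G)\bar\Lambda$. This is a symmetric measure with
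$0\le q\le\bar\Lambda$, and its density is in $L^2$. The first order condition
for $G$ reads $\check q=\psi G/N$ almost everywhere. Therefore
$\int\hat G\,dq=\En_\eps(G)/N$, and
\begin{equation}\label{eq:dual}
 \int dq=\int(1-\hat G)\,dq+\int\hat G\,dq=F,\qquad
 \int_\GG\frac{\check q^2}\psi=\frac{\En_\eps(G)}{N^2}\le\frac FN .
\end{equation}
On the torus, $\rho=\check q/F$ has the required properties.

On the cube, consider the measure
$(1-\hat G(\omega+\xi))\,\Lambda(d\omega)\,d\xi$ on
$\R^D\times[-\frac12,\frac12]^D$. Its image under
$(\omega,\xi)\mapsto\omega+\xi$ is $q$. Its first marginal $q_0$ is symmetric,
has mass $F$, and satisfies $q_0\le\Lambda$.

Let $w(z)=e^{-2\pi\|z\|_1}/\psi(z)$. By Lemma~\ref{lem:dir}(c), $\hat w$ is the
convolution of a finite positive measure with
$\prod_i(\pi(1+\omega_i^2))^{-1}$. Hence
$\hat w(\omega)\le3^D\hat w(\omega+\xi)$ whenever $\|\xi\|_\infty\le1$. It
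follows that
\[
 \int\check q_0^2w=\iint\hat w(\omega-\omega')\,dq_0\,dq_0
 \le3^D\iint\hat w(\omega-\omega')\,dq\,dq=3^D\int\check q^2w\le\frac{3^DF}N .
\]
Since $w\ge e^{-2\pi D}/\psi$ on $[-1,1]^D$, we can take $\rho=\check q_0/F$.
\end{proof}

Let $N=tn$, with $t\ge1$ to be chosen, and put $\eps=\eps_n(k)/(2t)$ and
$a=\eps/2$. By \eqref{eq:basic}, $\eps<\eps_N(k)$ and $\eps\le1$.
Lemma~\ref{lem:hidden} lets us write
\[
 f=f_0+a\,g,\qquad f_0\sim GP(0,k-a^2\rho),\quad g\sim GP(0,\rho),
\]
with $f_0$ and $g$ independent. Both have continuous versions, because their
canonical metrics are bounded by multiples of $d_k$. Let
$W=\{x\in\X:|f_0(x)-\tau|\le a\}$. The variance of $f_0(x)$ lies in
$[\frac34,1]$, so
\begin{equation}\label{eq:first}
 \E|W|\ge c_1a\qquad\text{for some }c_1=c_1(\tau)>0 .
\end{equation}

\paragraph{Step 1: second moments of $W$.}
This step uses the energy method of geometric measure theory, as in
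\citet{kaufman68}. Fix $x,y$ and let $d_\pm=\sqrt{2\pm2k(x-y)}$. The variables
$f_0(x)\pm f_0(y)$ are independent. Their standard deviations $s_\pm$ satisfy
$s_\pm\ge d_\pm-\eps$ and $s_+^2+s_-^2\ge3$.

If $x,y\in W$, each of these variables lies in a fixed interval of length
$2\eps$. For each, this has probability at most
$\min\{1,\eps/s_\pm\}\le3\eps/(\eps+d_\pm)$. One of $s_\pm$ exceeds $1$, so
\[
 \PP(x,y\in W)\le3\eps^2\Big(\frac1{\eps+d_-}+\frac1{\eps+d_+}\Big).
\]
By Lemma~\ref{lem:dir}(c), the two fractions equal $\sum_ib_ik^i$ and
$\sum_i(-1)^ib_ik^i$. For $\varphi\in\{1,\rho^2\}$, each product $\varphi k^i$
is positive semidefinite, so $\iint_{\X^2}(\varphi k^i)(x-y)\,dx\,dy\ge0$.
After integration against $\varphi$, the second fraction therefore contributes
no more than the first. With $I=\iint_{\X^2}\psi(x-y)^{-1}dx\,dy$, we get
\begin{equation}\label{eq:second}
 \E|W|^2\le6\eps^2I,\qquad
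 \E\iint_{W^2}\rho(x-y)^2dx\,dy\le\frac{24A}N .
\end{equation}

\paragraph{Step 2: no strategy learns $g$ on $W$.}
Fix a strategy. Let $\FF$ be generated by $f_0$, the internal randomness of the
strategy, and its observations at $x_1,\dots,x_n$. Let $\phi_x$ be unit feature
vectors with $\langle\phi_x,\phi_y\rangle=\rho(x-y)$. Given $\FF$, the variable
$g(x)$ is Gaussian with some mean $\bar g(x)$ and variance $1-v(x)$, where
\[
 v(x)=\langle\phi_x,T(\mathrm{Id}+T)^{-1}\phi_x\rangle,\qquad
 T=\frac{a^2}{\sigma^2}\sum_{i=1}^n\phi_{x_i}\otimes\phi_{x_i}.
\]
The squared Hilbert--Schmidt norm of $T(\mathrm{Id}+T)^{-1}$ is at most
$\tr T=na^2/\sigma^2$, wherever the queries lie. The squared Hilbert--Schmidt
norm of $\int_W\phi_x\otimes\phi_x\,dx$ is $\iint_{W^2}\rho^2$. The inner
product of these two operators is $\int_Wv$. So by \eqref{eq:second} and
Jensen's inequality,
\[
 \E\int_Wv\le\frac{a\sqrt n}\sigma\sqrt{\frac{24A}N}\le\frac{c_1a}6
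 \qquad\text{for the choice }t=\max\Big\{1,\frac{864A}{\sigma^2c_1^2}\Big\}.
\]

Since $g$ is independent of $f_0$, the law of total variance gives
$\E[\bar g(x)^2\mid f_0]=\E[v(x)\mid f_0]$. Let
$W'=\{x\in W:v(x)\le\frac12,\ |\bar g(x)|\le1\}$. Then
\[
 \E|W\setminus W'|\le\E\int_W(2v+\bar g^2)\le c_1a/2 ,
\]
and \eqref{eq:first} gives $\E|W'|\ge c_1a/2$.

\paragraph{Step 3: errors.}
For $x\in W'$, each of the events $g(x)\ge2$ and $g(x)\le-2$ has probability at
least $p_0=\PP(N(0,1)\ge3\sqrt2)$ given $\FF$. They imply $f(x)\ge\tau+a$ and
$f(x)\le\tau-a$ respectively, while the label assigned to $x$ is
$\FF$-measurable.

Let $W''$ be the set of misclassified $x\in W$ with $|f(x)-\tau|\ge a$. Then
$\E|W''|\ge p_0c_1a/2$. By the Cauchy--Schwarz inequality and
\eqref{eq:second},
\begin{equation}\label{eq:prob}
 \PP(\LL\ge a)\ge\PP(|W''|>0)\ge\frac{(\E|W''|)^2}{\E|W|^2}
 \ge\frac{p_0^2c_1^2}{96\,I}.
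\end{equation}

\paragraph{Step 4: bounding $I$.}
We may assume $\upsilon_k>0$. For $\omega\ne0$, let
$\theta_\omega=\min\{1,\|\omega\|_\infty\}$ and
\[
 Y_\omega=2\upsilon_k|\sin(\pi\omega\cdot(x-y))|/\theta_\omega .
\]
Then $d_k(x-y)^2$ is the average of $Y_\omega^2$ under the probability measure
$\upsilon_k^{-2}\theta_\omega^2\Lambda(d\omega)$. The function
$u\mapsto1/(\eps+\sqrt u)$ is convex. So
$I\le\sup_{\omega\ne0}\E(\eps+Y_\omega)^{-1}$, where $x,y$ are independent and
uniform on $\X$.

Use $|\sin\pi u|\ge2\operatorname{dist}(u,\Z)$ and integrate over a coordinate
of $x$ for which $|\omega_i|$ is largest. This gives
$\PP(|\sin(\pi\omega\cdot(x-y))|\le u)\le3u/\theta_\omega$, that is,
$\PP(Y_\omega\le u)\le3u/(2\upsilon_k)$. Hence
\[
 I\le\int_0^\infty\frac{\min\{1,3u/(2\upsilon_k)\}}{(\eps+u)^2}\,du
 \le\frac{C\log(2/\eps)}{\upsilon_k}.
\]
Combining this with \eqref{eq:prob} and \eqref{eq:basic}, we find
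\[
 \E\LL\ge\frac{c\,\upsilon_k\,\eps_n(k)}{t\log(4t(n+1))}.
\]
Since $t\le CA$, the theorem follows.\qed

\subsection{Proof of Theorem~\ref{thm:rates}}\label{app:rates}

By Corollary~\ref{cor}, the rates follow from estimates of $\eps_n(k)$. In this
section constants may depend on $k$ and $D$, and $\lessapprox$ hides powers of
$\log(1/\eps)$. On the torus, $|u|$ denotes the distance from $u$ to $\Z$.

In both parts, the density of $\bar\Lambda$ is comparable to $\Lambda'$. Also
$\Lambda'$ is bounded below on $[-1,1]^D$, which gives
$d_k(z)\ge c\min\{|z_i|,1\}$ for every $i$.

Let $\Omega=\prod_i[-R_i,R_i]$, where $R_i\ge1$. The filter $\Phi$ with
$\hat\Phi=1_\Omega$ is a product $\prod_i\Phi_{R_i}(z_i)$, where
$|\Phi_R(u)|\le C\min\{R,1/|u|\}$. Therefore $\int\Phi_R^2\le CR$, and
\begin{equation}\label{eq:dirichlet}
 \int\Phi_R^2\min\{|u|,1\}\,du\le C\log(2R),\qquad
 \int\frac{\Phi_R^2\,du}{\eps+\min\{|u|,1\}}
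 \le C\min\Big\{\frac R\eps,\ R^2\log\frac2\eps\Big\}.
\end{equation}

\paragraph{A lower bound from boxes.}
Suppose $\Lambda'\ge c\eps^2/|\Omega|$ on $\Omega$. For a small enough constant
$c'$, any set $\Omega_1$ with $\bar\Lambda(\Omega_1^c)\le(c'\eps)^2$ contains
at least half of $\Omega$. In computing its capacity we may assume
$\hat G\ge0$, by Lemma~\ref{lem:dir}(a). Then
\[
 \frac{|\Omega|}2\le\int_\Omega\hat G=\int G\,\Phi
 \le\En_\eps(G)^{1/2}\Big(\int\frac{\Phi^2}{\eps+d_k}\Big)^{1/2}.
\]
Apply \eqref{eq:dirichlet} in the coordinate with the smallest $R_i$, and note
that $\En_{c'\eps}\ge c'\En_\eps$. We find that $c'\eps$ can be $n$-feasible
only if
\begin{equation}\label{eq:box}
 n\eps^2\gtrapprox|\Omega|\max\{\eps,\ 1/\min\nolimits_iR_i\}.
\end{equation}

\paragraph{Part (a).}
Take $R_i=\eps^{-1/\nu_i}$. Then $|\Omega|\asymp\eps^{-Q}$, and
$\Lambda'\ge c\eps^{2+Q}$ on $\Omega$. So \eqref{eq:box} reads
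$n\eps^2\gtrapprox\eps^{\vartheta-Q}$, which is the lower bound.

For the upper bound, summing over dyadic shells gives
$\bar\Lambda(\Omega^c)\le C\eps^2$ and
$\Lambda(|\omega_i|>R)\le CR^{-2\nu_i}$. Split the spectral integral for
$d_k^2$ along the $i$th axis at $|\omega_i|=R_i$, and use
$R_i^{1-\nu_i}=\eps R_i$. With the triangle inequality and $d_k\le2$, this
yields
\[
 d_k(z)\lessapprox\eps+\sum_i(1+\eps R_i)\min\{|z_i|,1\}.
\]
By \eqref{eq:dirichlet},
\[
 \Capa_\eps(\Omega)\le\En_\eps(\Phi)\lessapprox|\Omega|\sum_i(\eps+1/R_i)
 \asymp\eps^{\vartheta-Q}.
\]
So $C\eps$ is $n$-feasible once $n\eps^2$ exceeds $\eps^{\vartheta-Q}$ by a
suitable logarithmic factor.

\paragraph{Part (b).}
Let $R=\eps^{-1/\nu}$. The box with $R_1=R$ and all other $R_i=1$ satisfies the
hypothesis of \eqref{eq:box}. Since $D\ge2$, this gives $n\eps^2\gtrapprox R$.

Conversely, the hyperbolic cross $\Omega=\{\prod_i(1+|\omega_i|)\le R\}$ has
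$|\Omega|\lessapprox R$. Summing over dyadic shells gives
$\bar\Lambda(\Omega^c)\lessapprox\eps^2$. Since
$\Capa_\eps(\Omega)\le3|\Omega|$, the rate follows.

For the non-adaptive claim, take $\eps=n^{-\nu/(2\nu+1)}$ and apply the
construction of Lemma~\ref{lem:local} to $g=1_\Omega$. It gives filters with
squared bias $\lessapprox\eps^2$ and $\|G\|_2^2\le\kappa_0\pi_x|\Omega|$. Use
them in Step~2 of Appendix~\ref{app:upper} with $h(z)\equiv0$. The resulting
medians use only the pool $P_0$, and each block has variance
$\lessapprox|\Omega|/n\lessapprox\eps^2$. With probability at least
$1-n^{-2}$, they estimate $f$ at all points of $\Net$ with error
$\lessapprox\eps$. By \eqref{eq:reg}, labeling each cell according to the
estimate at its center gives expected loss $\lessapprox\eps$.\qed

\end{document}
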